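# Zero-Direction Probing Revisited: Short Proofs of Corrected Leakage and Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zero-Direction Probing (Pandey, 2025) measures model drift by the energy that appears in the null space of a layer's activations. Its leading result is the *Variance–Leak Theorem*, and its most demanding one is a *logarithmic regret* bound for an online null-space tracker. Neither can be proved at full strength, because both are false as printed. We give counterexamples and prove sharp replacements. (i) The two-sided Variance–Leak inequality holds, but leakage bounds the largest eigenvalue of the perturbation Gram matrix from below, and no other. (ii) With eigengap $\delta$, steps $c/t$ and a non-degenerate start, the repaired tracker has expected leakage $O(t^{-2c\delta})$. Logarithmic regret is guaranteed exactly when $2c\delta\ge1$, a range that the original step-size assumption excludes. The proof of (ii) uses one linear recursion and one expansion of a square, with no appeal to stochastic-approximation theory or concentration inequalities.

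## 1 Introduction

Fine-tuning a language model can activate directions that the base model never used. Pandey [1] proposes to detect drift by monitoring these directions, and to learn them from a stream when they are unknown. We ask:

> *Which of the proposed guarantees are true, and how little is needed to prove them?*

For a fixed layer, leakage is a weighted sum of eigenvalues. For a stream, every batch annihilates the true null space. In suitable coordinates this makes the tracker's error evolve linearly, which removes the main difficulty in the usual analyses of subspace tracking.

**Setting and scope.** We take Theorem 1 of [1], Variance–Leak, as its main theorem. We also treat its Theorem 4, on regret, whose central convergence estimate is asserted there without a full proof. We use no lemma of [1]. Its Fisher, random-matrix and Rank–Leak results are outside our scope.

**Contributions.**

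1. **Variance–Leak.** Theorem 1 obtains the valid inequality and a corrected eigenvalue conclusion from one identity. Proposition 1 refutes the printed conclusion.
2. **A short regret proof.** Theorem 2 gives explicit bounds for every deterministic step schedule. It needs only a third moment of the batch Gram matrices and no warm start.
3. **Necessity of the repairs.** Proposition 2 refutes the printed regret theorem and shows that the threshold $2c\delta=1$ is exact.

**Limitations and outlook.** We prove corrected statements, not the printed ones. The valid part of Variance–Leak already has a proof of a few lines in [1], and we claim no material simplification of it. Our simplification concerns the regret theorem, and it depends on the null space being exact, as [1] also assumes.

**Organisation.** Section 2 reviews earlier work, and Section 3 defines the probes and trackers. Section 4.1 treats Variance–Leak. Sections 4.2–4.4 treat tracking, regret and sharpness.

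## 2 Related Work

**Trace inequalities.** The inequality in [1, Thm. 1] is a sum of Rayleigh quotient bounds. The weights we use are those of the classical argument for Fan's maximum principle [2].

**Streaming PCA.** The trackers are null-space forms of the iterations of Oja [3] and Krasulina [4]. We borrow two devices from analyses such as Allen-Zhu and Li [5] and Huang, Niles-Weed and Ward [6]: postponing orthonormalisation, and measuring error by a tangent matrix. Those analyses must control the inverse of a random matrix, which [6] does through good events and matrix concentration. Xu and Li [7] use a tangent recursion with a remainder and treat exactly low-rank data separately. Gu, Kumar, Tian and Yang [8] give a second-moment analysis for one leading eigenvector. All these papers address more general spectra than ours.

**Exactly low-rank streams.** The closest result is due to Tang [9], who proves exponential convergence of a matrix Krasulina method on bounded low-rank data. That proof assumes a warm start and uses a supermartingale to keep the iterates in a basin of attraction. Zhang and Balzano [10] analyse the related GROUSE algorithm globally, in two phases. Our Lemma 2 is in the spirit of Balzano's equivalence between GROUSE and Oja's method [11].

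**Linear stochastic iterations.** Step 2 of our regret proof is the standard mean-square estimate for stochastic gradient descent on a consistent linear system [12, 13]. It is also well known that steps $c/t$ converge slowly when $c$ is too small [14].

Our contribution is the exact reduction of both null-space trackers to that estimate, together with the corrections to [1].

## 3 Zero-Direction Framework

Fix a layer and omit its index. Let $H\in\mathbb R^{n\times d}$ hold the base activations. Let $V=[v_1,\dots,v_k]$ be an orthonormal basis of $\ker H$, and put $P_\star=VV^\top$.

### 3.1 Probes

For perturbed activations $\widehat H=H+\Delta H$, define

$$\mathrm{NVL}:=\|\widehat HV\|_F^2,\qquad G:=\Delta H^\top\Delta H.$$

In the streaming problem, batches $H_t\in\mathbb R^{m\times d}$ arrive with Gram matrices $G_t:=H_t^\top H_t$. After batch $t$, the tracker holds $\widehat V_t\in\mathbb R^{d\times k}$ with orthonormal columns and projector $P_t=\widehat V_t\widehat V_t^\top$. As in [1], the scores and regret are

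$$D_t:=\frac{\|H_t\widehat V_t\|_F^2}{mk},\qquad D_t^\star:=\frac{\|H_tV\|_F^2}{mk},\qquad R_T:=\mathbb E\sum_{t=1}^T(D_t-D_t^\star).$$

### 3.2 Trackers

The Online Null-Space Tracker [1, Alg. 2] obtains $\widehat V_t$ by orthonormalising

$$Y_t=(I-P_{t-1})(I-\eta_tG_t)\widehat V_{t-1}.\tag{L}$$

This literal rule cannot converge, since it makes each estimate orthogonal to the previous one. The factor $I-P_{t-1}$ comes from line 6 of that algorithm, and there are two natural repairs. Deleting the line gives Oja's rule:

$$Y_t=(I-\eta_tG_t)\widehat V_{t-1}.\tag{O}$$

Projecting only the increment, as the comment on that line suggests, gives Krasulina's rule:

$$Y_t=\widehat V_{t-1}-\eta_t(I-P_{t-1})G_t\widehat V_{t-1}.\tag{K}$$

Our proof covers both.

## 4 Theoretical Analysis

### 4.0 Notation and Standing Assumptions

We write $\|\cdot\|_2$ for the operator norm, $\operatorname{im}$ for column space and $\preceq$ for the semidefinite order. Our counterexamples respect two assumptions of [1] that our theorems do not use:

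- **A2:** $\|\Delta H\|_2\le\rho\|H\|_2$ for a fixed $\rho\in(0,1)$.
- **A5:** $\eta_t=c/t$ with $0<c\le1/(4\|\Sigma\|_2)$, where $\Sigma=\mathbb E\,G_t$.

For the streaming results, let $1\le k<d$. Write $\mathbb E_{t-1}$ for expectation conditional on the history before batch $t$, and put $g_t:=\|G_t\|_2$.

**S1 (Mean and eigengap).** $\mathbb E_{t-1}G_t=\Sigma$ and $\ker\Sigma=\operatorname{im}V$. The smallest nonzero eigenvalue of $\Sigma$ is $\delta$. This is the form in which the proof in [1] uses its A3 and A4.

**S2 (Third moment).** $\mathbb E_{t-1}g_t^3\le\mu^3$ for a constant $\mu$. By Jensen's inequality, $\mathbb E_{t-1}g_t^j\le\mu^j$ for $j=1,2,3$.

This is weaker than the sub-exponential assumption A6 of [1], read conditionally on the past (which changes nothing for independent batches). Indeed, if $\mathbb E_{t-1}\exp(\|G_t-\Sigma\|_2/\tau^2)\le2$, then $e^x\ge1+x^3/6$ for $x\ge0$ and Minkowski's inequality give S2 with $\mu=\|\Sigma\|_2+2\tau^2$.

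**S3 (Non-degenerate start).** $\widehat V_0$ is fixed and $V^\top\widehat V_0$ is invertible.

S3 is absent from [1], but Proposition 2 shows that it cannot be dropped. An independent, uniformly random start satisfies it almost surely, and our bounds then hold conditionally on that start.

### 4.1 Variance–Leak Theorem

Theorem 1 of [1] asserts inequality (1) below. It further asserts that $\mathrm{NVL}\ge\varepsilon$ implies $\lambda_{\min}(G)\ge\varepsilon/k$, which uses the left side of (1) in the wrong direction.

**Theorem 1** (Variance–Leak, corrected). *For every $H$ and $\Delta H$,*

$$k\,\lambda_{\min}(G)\;\le\;\mathrm{NVL}=\sum_{i=1}^k v_i^\top Gv_i\;\le\;k\,\lambda_{\max}(G).\tag{1}$$

*If $\mathrm{NVL}\ge\varepsilon>0$, then*

$$\lambda_{\max}(G)\ge\frac{\varepsilon}{\min(k,\operatorname{rank}G)}.\tag{2}$$

*Proof.* Write $G=\sum_j\lambda_ju_ju_j^\top$ in an orthonormal eigenbasis, and put $w_j=\|V^\top u_j\|_2^2\in[0,1]$. Since $HV=0$,

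$$\mathrm{NVL}=\sum_i\|\Delta Hv_i\|_2^2=\sum_iv_i^\top Gv_i=\sum_jw_j\lambda_j.$$

The weights sum to $\|V\|_F^2=k$, which gives (1). The nonzero eigenvalues carry total weight at most $\min(k,\operatorname{rank}G)$, which gives (2). □

**Proposition 1** (No other eigenvalue is forced to be positive). *For every $H$ with $1\le k<d$, there is a perturbation satisfying A2 for which $\mathrm{NVL}>0$ and $G$ has eigenvalues $\mathrm{NVL},0,\dots,0$.*

*Proof.* Let $y\in\mathbb R^n$ be a unit vector, let $s=\rho\|H\|_2>0$, and take $\Delta H=s\,yv_1^\top$. Then $G=s^2v_1v_1^\top$ and $\mathrm{NVL}=s^2$. □

Thus the printed conclusion is false, and (2) can hold with equality.

*Remark 1.* Section 5 of [1] refers instead to the smallest *nonzero* eigenvalue. That version also fails. For $H=\operatorname{diag}(1,0)$ and $\Delta H=\operatorname{diag}(s,\rho)$ with $0<s<\rho$, we have $\mathrm{NVL}=\rho^2$, while the smallest eigenvalue $s^2$ is arbitrarily small.

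### 4.2 Online Null-Space Tracking

**Lemma 1** (Every batch is silent). *Under S1, $H_tV=0$ almost surely. In particular, $D_t^\star=0$.*

*Proof.* $\mathbb E\|H_tV\|_F^2=\operatorname{tr}(V^\top\Sigma V)=0$. □

The next lemma lets us treat both trackers at once. A reader interested only in (O) can take $K_t=G_t$ and skip it.

**Lemma 2** (Common form of the updates). *Under S1, for either (O) or (K), we have $\operatorname{im}Y_t=\operatorname{im}\bigl((I-\eta_tK_t)\widehat V_{t-1}\bigr)$ for a symmetric matrix $K_t$ satisfying*

$$K_tV=0,\qquad0\preceq K_t\preceq G_t,\qquad K_t\succeq G_t-\eta_tG_t^2.\tag{3}$$

*Proof.* For (O), take $K_t=G_t$. For (K), put

$$Z=H_t\widehat V_{t-1},\qquad N=I+\eta_tZ^\top Z,\qquad K_t=H_t^\top(I+\eta_tZZ^\top)^{-1}H_t.$$

Since $ZN=(I+\eta_tZZ^\top)Z$, we have $K_t\widehat V_{t-1}N=G_t\widehat V_{t-1}$. Therefore

$$(I-\eta_tK_t)\widehat V_{t-1}N=\widehat V_{t-1}+\eta_tP_{t-1}G_t\widehat V_{t-1}-\eta_tG_t\widehat V_{t-1}=Y_t.$$

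The matrix $N$ is invertible, so the column spaces agree. Lemma 1 gives $K_tV=0$. The rest of (3) follows from $I-A\preceq(I+A)^{-1}\preceq I$, applied to $A=\eta_tZZ^\top$, which satisfies $0\preceq A\preceq\eta_tH_tH_t^\top$. □

### 4.3 Regret of Online Trackers

Theorem 4 of [1] claims $R_T=O(k\tau^2\log T)$ under A5. The following theorem replaces it.

**Theorem 2** (Regret, corrected). *Assume S1–S3, and run (O) or (K) with deterministic steps $\eta_t\ge0$. Put*

$$\Phi:=\|(V^\top\widehat V_0)^{-1}\|_F^2-k,\qquad b_t:=\Phi\exp\Bigl(-2\delta\sum_{s=1}^t\eta_s+3\mu^2\sum_{s=1}^t\eta_s^2\Bigr).$$

*Almost surely every $Y_t$ has rank $k$, and*

$$\mathbb E\|P_t-P_\star\|_F^2\le2b_t,\qquad\mathbb E[D_t-D_t^\star]\le\frac{\mu(1+\mu\eta_t)^2}{mk}\,b_{t-1}.\tag{4}$$

*For $\eta_t=c/t$, set $a:=2c\delta$ and $C:=\Phi\mu(1+c\mu)^2e^{5c^2\mu^2}/(mk)$. Then $\mathbb E[D_t-D_t^\star]\le Ct^{-a}$, and*

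$$R_T\le\begin{cases}C\,T^{1-a}/(1-a),&a<1,\\ C\,(1+\log T),&a=1,\\ C\,a/(a-1),&a>1.\end{cases}\tag{5}$$

*Proof.* **Step 1: A linear recursion.** Define

$$X_0:=\widehat V_0(V^\top\widehat V_0)^{-1}-V,\qquad X_t:=(I-\eta_tK_t)X_{t-1}.$$

Then $V^\top X_0=0$, and Pythagoras gives $\|X_0\|_F^2=\Phi$. Since $K_t$ is symmetric and $K_tV=0$, for every $t\ge1$ we have

$$V^\top X_t=0,\qquad(I-\eta_tK_t)(V+X_{t-1})=V+X_t.$$

The matrix $V+X_t$ has rank $k$, because $V^\top(V+X_t)=I$. By Lemma 2 and induction, its columns span $\operatorname{im}Y_t=\operatorname{im}\widehat V_t$. Hence

$$\widehat V_t=(V+X_t)M_t,\qquad\text{where } M_t=V^\top\widehat V_t\text{ and }\|M_t\|_2\le1.\tag{6}$$

**Step 2: Expand the square.** By (3),

$$(I-\eta_tK_t)^2=I-2\eta_tK_t+\eta_t^2K_t^2\preceq I-2\eta_tG_t+3\eta_t^2g_t^2I.$$

The matrix $X_{t-1}$ is determined by the past, and its columns are orthogonal to $\ker\Sigma$. So S1 and S2 give

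$$\mathbb E_{t-1}\|X_t\|_F^2\le(1-2\delta\eta_t+3\mu^2\eta_t^2)\,\|X_{t-1}\|_F^2.$$

Using $1+x\le e^x$ and iterating, we obtain $\mathbb E\|X_t\|_F^2\le b_t$.

**Step 3: Read off the scores.** By (6) and Lemma 1,

$$\|P_t-P_\star\|_F^2=2\bigl(k-\|M_t\|_F^2\bigr)=2\|X_tM_t\|_F^2\le2\|X_t\|_F^2,$$

$$mk\,(D_t-D_t^\star)=\|H_tX_tM_t\|_F^2\le g_t(1+\eta_tg_t)^2\,\|X_{t-1}\|_F^2.$$

Taking expectations, with $\mathbb E_{t-1}$ and S2 applied first in the second line, proves (4).

For $\eta_t=c/t$, the estimates $\sum_{s<t}1/s\ge\log t$ and $3\sum_s1/s^2<5$ give the bound $Ct^{-a}$. Summing over $t$ proves (5). □

*Remark 2 (The bound claimed in [1]).* For $c>1/(2\delta)$ the regret is bounded. For any fixed $\tau>0$ it is therefore $o(k\tau^2\log T)$, which is stronger than the claimed rate. Assumption A5, however, forces $a\le1/2$.

*Remark 3 (Other schedules).* The steps $\eta_t=ct^{-2/3}$ make $b_t$ summable for every $c>0$. They give bounded regret without knowledge of $\delta$, and they allow the cap on $c$ in A5 to be kept. The constant step $\eta_t=\delta/(3\mu^2)$ avoids the exponential factor in $C$. Since $\delta\le\mu$, summing the geometric series in (4) gives $R_T\le8\Phi\mu^3/(mk\delta^2)$.

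*Remark 4 (Null-aligned LoRA).* The regret claim of [1] also covers its optimiser ONAL [1, Alg. 3], which receives $P_\star$ as input and specifies no update for $\widehat V_t$. If $\widehat V_t$ comes from (O) or (K) run alongside it, Theorem 2 applies under S1–S3, since the batches need not be independent. If $\widehat V_t$ instead spans the columns of a LoRA factor, ONAL's projection keeps those columns in $\operatorname{im}V$. The regret is then zero by Lemma 1.

### 4.4 Sharpness

**Proposition 2** (Each repair is needed). *Let $d=2$, $k=m=1$ and $H_t=H=(1\;\;0)$ for all $t$. Take $\eta_t=c/t$ with $0<c<1$.*

1. *From $\widehat V_0=(1,1)^\top/\sqrt2$, rule (L) has $R_T=T/2$.*
2. *From the same start, rules (O) and (K) have $R_T\ge\frac12(1-c)^2\sum_{t=1}^Tt^{-2c}$.*
3. *From $\widehat V_0=(1,0)^\top$, which violates S3, rules (O) and (K) have $R_T=T$.*

*Proof.* Under (L), $Y_t=-\eta_t(I-P_{t-1})G_t\widehat V_{t-1}$. If $\widehat V_{t-1}$ is parallel to $(1,\pm1)^\top$, then $Y_t$ is a nonzero multiple of $(1,\mp1)^\top$. Thus $D_t=1/2$ for all $t$.

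Under (O) or (K), (3) forces $K_t=\operatorname{diag}(\kappa_t,0)$ with $0\le\kappa_t\le1$. The line through $(1,0)^\top$ is fixed, which proves part 3. In part 2, $\widehat V_t$ is parallel to $(x_t,1)^\top$, where $x_t=\prod_{s\le t}(1-c\kappa_s/s)$. Bernoulli's inequality $1-c/s\ge(1-1/s)^c$ gives

$$1\ge x_t\ge(1-c)\prod_{s=2}^t(1-1/s)^c=(1-c)\,t^{-c}.$$

Finally, $D_t=x_t^2/(1+x_t^2)\ge x_t^2/2$. □

This stream has $\delta=\|\Sigma\|_2=1$ and no noise, so it meets the assumptions of [1] whenever $c\le1/4$. Part 2 then gives $R_T\ge\frac9{32}\sqrt T$. Hence Theorem 4 of [1] fails for all three update rules. For every $c\le1/2$, part 2 also matches the order of growth in (5).

The failure does not depend on the absence of noise. Take $H_t=(\xi_t\;\;0)$, with the $\xi_t^2$ independent and uniform on $\{1/2,3/2\}$. Then $\kappa_t\le3/2$, and the same calculation gives $R_T=\Omega(T^{1/4})$ under A5.

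## 5 Discussion

**Why the proof is short.** For Oja's rule, let $W_t$ be the iterate without orthonormalisation. The usual error measure is $(I-P_\star)W_t(V^\top W_t)^{-1}$, and the central difficulty in [5, 6] is the random inverse. For an exact null space, $V^\top W_t$ does not change with time, so it is inverted once, at $t=0$. Lemma 2 transfers this to Krasulina's rule. No warm-up phase, good event or maximal inequality is needed.

**Comparison with the original argument.** The proof in [1] takes the rate $\mathbb E\|P_t-P_\star\|_F^2=O(1/t)$ from general stochastic-approximation theory. That rate fails under A5, and Steps 1 and 2 derive the correct one directly. The original argument also treats $P_t$ as known before batch $t$, although it depends on that batch. Step 3 avoids this by bounding the score in terms of $X_{t-1}$.

**What leakage certifies.** Positive NVL shows that the perturbation is nonzero along at least one direction, with the size given by (2). It does not show that the perturbation has full rank.

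## 6 Conclusion

The Variance–Leak inequality is valid, and its consequence concerns the largest eigenvalue. The repaired tracker has logarithmic regret at $c=1/(2\delta)$ and bounded regret above that value. Below it, regret can grow polynomially. All three regimes follow from one linear recursion.

**Open problems.** (1) Is there an equally short argument for approximate null spaces, where Lemma 1 fails? (2) Does the recursion extend usefully to a null space that moves during training?
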